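# M- and B-well-posedness for convex vector equilibrium problems: a classification of the ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Two notions of well-posedness are in use for vector equilibrium problems: M-well-posedness, defined through maximizing sequences, and the stronger B-well-posedness, defined through approximate solutions. We determine the ordering cones for which they coincide on convex problems, that is, on problems whose image sets are closed and convex up to the addition of positive vectors. The outcome space is any Banach space, and the cone is closed, convex and pointed, with nonempty interior. The notions coincide for all convex problems if and only if this space has dimension at most two. They coincide for all those with bounded range if and only if the cone is uniformly rotund, and for all those with relatively compact range if and only if it is rotund. We also settle the three corresponding questions for vector optimization. For the Pareto order and continuous convex problems on compact sets, equivalence holds exactly up to two criteria for equilibrium problems, and exactly up to three for optimization problems. In finitely many variables, these two thresholds persist for semistrictly quasiconvex criteria.

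**Keywords** Well-posedness · Vector equilibrium problems · Approximate solutions · Uniform rotundity

**Mathematics Subject Classification (2000)** 49K40 · 90C29 · 90C31 · 46B20

## 1 Introduction

Throughout the paper, $Y\neq\{0\}$ is a real Banach space ordered by a closed convex pointed cone $K$ with nonempty interior, and $K_0=K\setminus\{0\}$. Let $D$ be a subset of a topological vector space $X$, and let $f:D\times D\to Y$ vanish on the diagonal. We consider the problem of finding $\bar x\in D$ with

$$f(\bar x,y)\notin -K_0,\qquad\forall y\in D,\tag{VEP}$$

and we write $S$ for its solution set. When $f(x,y)=F(y)-F(x)$, (VEP) is a vector optimization problem.

Bianchi, Kassay and Pini (2009) based the well-posedness of (VEP) on the set-valued gap map

$$\phi(x)=\min\nolimits_K f(x,D),\qquad \min\nolimits_K A=\{a\in A:(A-a)\cap(-K_0)=\emptyset\}$$

(see also Ansari et al. 2002). A point $x$ is a solution if $0\in\phi(x)$, and also if $\phi(x)$ meets $K$. Each of these two characterizations can be relaxed. The first relaxation leads to M-well-posedness, which goes back to Miglierina and Molho (2003) for optimization problems. The second leads to B-well-posedness, which goes back to Bednarczuk (1994). For optimization problems, the first measures the distance of an outcome from the efficient frontier, while the second only measures by how much the outcome is worse than some point of the frontier.

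B-well-posedness implies M-well-posedness, and examples in Miglierina and Molho (2003) and in Bianchi et al. (2009) show that the converse fails. The converse results known to us, Proposition 3.5 in Miglierina et al. (2005) and Proposition 4 in Bianchi et al. (2009), impose a condition on the minimal values of the individual problem. The latter reads

$$\forall V\ \exists \tilde V:\qquad \phi(D\setminus \operatorname{cl}S)\cap(K+\tilde V)\subseteq V,\tag{1.1}$$

where $V,\tilde V$ are neighborhoods of $0$ in $Y$. This condition requires knowledge of $\phi$, and it fails for very simple convex problems (Example 2).

Our purpose is to decide when convexity alone makes the two notions equivalent. The answer depends only on the geometry of $K$, and Theorem 1 gives it in necessary and sufficient form for six classes of problems. With two criteria nothing beyond convexity, in the sense of Definition 2, is needed. With three criteria and the Pareto order, equivalence fails for a bi-affine equilibrium problem on a box, although it still holds for continuous convex optimization problems on compact sets. With four criteria it fails for these too. On the other hand, for second-order cones it holds for bounded convex problems in every dimension, finite or not, with a Hölder estimate.

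This estimate is a case of Theorem 2, which involves only a modulus of the cone. In this it differs from estimates for minimal points such as those of Bednarczuk (2002), which assume a growth condition on the set being minimized.

The paper is arranged as follows. Section 2 introduces the classes of problems and of cones. In Sect. 3 we state the classification and prove that its conditions are sufficient. Section 4 proves that they are necessary. Section 5 contains consequences for well-posedness and the extension to quasiconvex criteria.

## 2 Convex problems and rotund cones

We write $y\le z$ for $z-y\in K$, and we fix $e\in\operatorname{int}K$. The set

$$\Lambda=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }K,\ \lambda(e)=1\}$$

is weak* compact. A vector $y$ lies in $K$ (in $\operatorname{int}K$) if and only if $\lambda(y)\ge0$ ($\lambda(y)>0$) for all $\lambda\in\Lambda$. We shall use two further elementary facts.

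- If $A\subseteq A'\subseteq A+K$, then $\min_KA'=\min_KA$.
- For each separable subspace $Y_0$, some $\xi\in\Lambda$ is positive on $K_0\cap Y_0$. Indeed, take $\xi=\sum_{i\ge1}2^{-i}\lambda_i$, where the restrictions of the $\lambda_i\in\Lambda$ to $Y_0$ are weak* dense among all such restrictions.

The letter $c$ denotes positive constants depending only on $Y$, $K$ and $e$.

**Definition 1** (Bianchi et al. 2009) A sequence $\{x_n\}\subseteq D$ is *maximizing* if $\operatorname{dist}(0,\phi(x_n))\to0$. For $\varepsilon\in K$, put
$$S(\varepsilon)=\{x\in D:\phi(x)\cap(K-\varepsilon)\ne\emptyset\}.$$
Assume $S\neq\emptyset$. Then (VEP) is

(i) *M-well-posed* if, for each neighborhood $V$ of $0$ in $X$, every maximizing sequence is eventually in $S+V$;

(ii) *B-well-posed* if, for each such $V$, one has $S(\varepsilon)\subseteq S+V$ for all sufficiently small $\varepsilon\in K$.

Since $S(\varepsilon)\subseteq S(te)$ whenever $\varepsilon\le te$, it is enough to take $\varepsilon=te$ in (ii). Call $\{x_n\}$ *approximating* if $x_n\in S(t_ne)$ with $t_n\downarrow0$. If (ii) fails, some approximating sequence stays outside $S+V$. Hence:

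$$\begin{gathered}\text{if every approximating sequence has a maximizing subsequence,}\\ \text{then M-well-posedness implies B-well-posedness.}\end{gathered}\tag{2.1}$$

For $D\subseteq Y$, let $(P_D)$ be the problem with $f(x,y)=y-x$. Here $S=\min_KD$ and $\phi(x)=S-x$, so $(P_D)$ is M-well-posed whenever $S\ne\emptyset$. Moreover, $x\in S(te)$ means that $x\le u+te$ for some $u\in S$.

**Definition 2** (VEP) is *convex* if for every $x\in D$ there is a closed convex set $C(x)$ with
$$f(x,D)\subseteq C(x)\subseteq f(x,D)+K.$$
It is *bounded* (*precompact*) if $f(D\times D)$ is bounded (relatively compact).

For instance, (VEP) is convex if $D$ is compact and convex and each $f(x,\cdot)$ is continuous and $K$-convex. So is $(P_D)$ for every closed convex set $D$.

We turn to the cone. For $k\in K$, the linear span of the smallest face of $K$ containing $k$ is

$$L(k)=\{w\in Y:\ k\pm sw\in K\text{ for some }s>0\}.$$

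For $t\ge0$ we put

$$\rho(t)=\sup\{\operatorname{dist}(p,\mathbb Rk):\ 0\le p\le k,\ \|p\|\le1,\ \|k\|\le1,\ k\notin te+\operatorname{int}K\}.$$

This nondecreasing function measures how far an order interval $[0,k]$ can be from a segment when $k$ is near the boundary of $K$.

**Definition 3** The cone $K$ is *rotund* if $\dim L(k)\le1$ for every boundary point $k$. It is *uniformly rotund* if $\rho(t)\to0$ as $t\downarrow0$. A point $k\in K$ is *intermediate* if the dimension and the algebraic codimension of $L(k)$ are both at least two.

If $0\le p\le k$, then $p\in L(k)$. Conversely, $0\le(k+sw)/2\le k$ for $w\in L(k)$ and small $s$. Therefore

$$\dim L(k)\ge2\iff\text{there is }p\notin\mathbb Rk\text{ with }0\le p\le k.\tag{2.2}$$

Thus $K$ is rotund if and only if $\rho(0)=0$. In finite dimension this is equivalent to uniform rotundity, by compactness.

*Example 1* (a) If $\dim Y\le2$, then $\rho(t)\le ct$ for all $t$. For $\dim Y=1$ this is trivial. Otherwise identify $K$ with $\mathbb R^2_+$. One coordinate of $k$, say $k_2$, is at most $ct$. Choose $\theta\in[0,1]$ with $p_1=\theta k_1$; then $|p_2-\theta k_2|\le k_2$.

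(b) A polyhedral cone in $\mathbb R^m$ has faces of every dimension up to $m$. It is therefore rotund if and only if $m\le2$, and it has no intermediate point if and only if $m\le3$.

(c) Let $Y=\mathbb R\times E$ with the maximum norm, $e=(1,0)$, and $K=\{(s,h):\|h\|\le s\}$. Given $p$ and $k=(s,h)$ as in the definition of $\rho(t)$, write $p=\theta k+(0,q)$ with $\theta\in[0,1]$. Then $k\pm(0,q)\in K$, so that
$$\|h\pm q\|\le s\le1,\qquad \|h\|\ge s-t.$$
Hence $K$ is uniformly rotund if $E$ is uniformly convex in the sense of Clarkson (1936). For a Hilbert space $E$, that is, for the second-order cone, the parallelogram law gives $\rho(t)\le\sqrt{2t}$. If $\dim E\ge2$, the order $\sqrt t$ is exact: take $s=1$, $\|h\|=1-t$, $q\perp h$ with $\|q\|^2=2t-t^2$, and $p=(k+(0,q))/2$.

**Proposition 1** *Let $K$ be uniformly rotund. Then:*

(i) *there are $\xi\in\Lambda$ and $N\ge1$ such that $\|k\|\le N\xi(k)$ for all $k\in K$;*

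(ii) *if $R>0$, $a,b\in K$, $\xi(a)=\xi(b)\le R$ and $(a+b)/2\notin te+\operatorname{int}K$, then $\|a-b\|\le cR\rho(t/R)$;*

(iii) *$Y$ has an equivalent uniformly convex norm; in particular, it is reflexive.*

*Proof* (i) We may suppose $\dim Y\ge2$. Take a boundary point $k_0$ of norm one, and $\lambda,\nu\in\Lambda$ with $\lambda(k_0)=0<\nu(k_0)$. Put $\xi=(\lambda+\nu)/2$, and suppose that $\xi(b_n)\to0$ for some unit vectors $b_n\in K$.

Apply the definition of $\rho$ with $p=k_0/2$, $k=(k_0+b_n)/2$ and $t=\lambda(b_n)/2$. We obtain numbers $s_n$ such that $k_0-s_n(k_0+b_n)\to0$. Applying $\nu$ gives $s_n\to1$. Hence $b_n\to0$, a contradiction.

(ii) Put $k=(a+b)/2$. For every real $s$,
$$\tfrac12a-sk=\tfrac14(a-b)+(\tfrac12-s)k.$$
Applying $\xi$ and using (i), we get $\|(\frac12-s)k\|\le N\|\xi\|\,\|\frac12a-sk\|$. Thus
$$\|a-b\|\le4(1+N\|\xi\|)\operatorname{dist}(\tfrac12a,\mathbb Rk).$$
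Since $0\le a/2\le k$ and both vectors have norm at most $NR$, the last distance is at most $NR\rho(t/(NR))\le NR\rho(t/R)$.

(iii) The set $U=\{q\in\ker\xi:e\pm q\in K\}$ is the unit ball of an equivalent norm on $\ker\xi$. Let $q_1,q_2\in U$ and $0<t<1$, with $\|q_1-q_2\|>c\rho(t)$. By (ii), $e\pm(q_1+q_2)/2\in te+K$, that is, $(q_1+q_2)/2\in(1-t)U$. This norm is therefore uniformly convex, and so is its $\ell_2$-sum with $\mathbb Re$. Reflexivity is the Milman–Pettis theorem (see Megginson 1998). □

## 3 Relationship between M and B-well-posedness for convex problems

**Theorem 1** *In each of the six classes below, M- and B-well-posedness are equivalent for all problems of the class if and only if the condition in the corresponding entry holds.*

| | Equilibrium problems | Optimization problems |
|---|---|---|
| Convex | $\dim Y\le2$ | $\dim Y\le2$ |
| Convex and bounded | $K$ is uniformly rotund | $K$ is uniformly rotund, or $\dim Y<\infty$ and $K$ has no intermediate point |
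| Convex and precompact | $K$ is rotund | $K$ has no intermediate point |

*Whenever the condition fails, the class contains a counterexample in which $f$ is continuous, affine in each variable and skew-symmetric. Its domain $D$ is a closed convex subset of a Banach space, bounded in the second row and compact in the third.*

In particular, the concavity and pseudomonotonicity used in Sect. 4 of Bianchi et al. (2009) would not change the classification.

The implication from B- to M-well-posedness is Proposition 3 in Bianchi et al. (2009). Our proofs of the converse rest on the next lemma. It starts from a minimal point $u$ lying almost above $y$, and produces a minimal point at the same level as $y$. The scalarizing function in its proof is that of Gerth and Weidner (1990).

**Lemma 1** *Let $A\subseteq Y$ be such that $A+K$ is convex, and let $\xi\in\Lambda$ be positive on $(A-A)\cap K_0$. Let $y\in A$, $u\in\min_KA$ and $t\ge0$ satisfy*
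$$y\le u+te,\qquad\xi(y)<\xi(u).$$
*If $A\cap(u+te-K)$ is weakly compact, there is $v\in\min_KA$ with $\xi(v)=\xi(y)$ and $v\le u+te$.*

*Proof* The function $\Phi(z)=\max_{\lambda\in\Lambda}\lambda(z-u)$ is convex, continuous and nondecreasing. Moreover, $\Phi(z)\le s$ is equivalent to $z\le u+se$. The set
$$A'=\{z\in A:\ z\le u+te,\ \xi(z)\le\xi(y)\}$$
is weakly compact and contains $y$, so $\Phi$ attains a minimum $\sigma$ on it. We have $\sigma>0$, since otherwise a point of $A'$ would lie below the minimal point $u$, which is not in $A'$.

Let $v$ be any minimizer, and suppose that $\xi(v)<\xi(y)$. For small $s>0$, the point $z_s=(1-s)v+su$ satisfies
$$\xi(z_s)\le\xi(y),\qquad\Phi(z_s)\le(1-s)\sigma.$$
It belongs to $A+K$, so it lies above some $z\in A$. Then $z\in A'$ and $\Phi(z)<\sigma$, which is impossible.

Thus every minimizer has level $\xi(y)$. If $v'\in A$ and $v'\le v$, then $v'$ is a minimizer too. Hence $\xi(v-v')=0$, and $v'=v$. □

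**Theorem 2** *Let $K$ be uniformly rotund and let (VEP) be convex. Suppose that $u\in\phi(x)\cap(K-te)$ with $t>0$, and let $R\ge\max\{\|u\|,t\}$. Then*

$$\operatorname{dist}(0,\phi(x))\le c\,\big(t+R\rho(t/R)\big).\tag{3.1}$$

*In particular, if $\dim Y\le2$, then $\operatorname{dist}(0,\phi(x))\le ct$ for every $x\in S(te)$.*

*Proof* Take $\xi$ and $N$ from Proposition 1, and put $A=C(x)$. Then $0\in A$ and $\min_KA=\phi(x)$. If $\xi(u)\le0$, then $\|u+te\|\le Nt$, so $\|u\|\le ct$ and (3.1) holds. Assume that $\xi(u)>0$, and put $b=u+te$.

We first show that $A\cap(b-K)$ is bounded. Otherwise it contains points $z_n$ with $r_n=\xi(b-z_n)\to\infty$. The vectors $(b-z_n)/r_n$ are bounded, so a subsequence converges weakly to some $d\in K$ with $\xi(d)=1$. Along this subsequence, the points $u+(z_n-u)/r_n$ eventually belong to $A$, and they converge weakly to $u-d$. Hence $u-d\in A$, contradicting the minimality of $u$.

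By reflexivity, $A\cap(b-K)$ is weakly compact. Lemma 1 with $y=0$ gives $v\in\phi(x)$ such that $\xi(v)=0$ and $a=b-v\in K$. Now
$$\xi(a)=\xi(b)\le(\|\xi\|+1)R,\qquad \tfrac12(a+b)-te=u-\tfrac12v.$$
The last vector is not in $\operatorname{int}K$, because $v/2\in A$ and $u$ is minimal. Proposition 1(ii) and the monotonicity of $\rho$ yield $\|v\|=\|a-b\|\le cR\rho(t/R)$.

The final assertion follows from Example 1(a). □

*Remark 1* The modulus in (3.1) cannot be improved, apart from constants and terms linear in $t$. Let $t>0$, let $p\neq0$ and $k$ be as in the definition of $\rho(t)$, and put $u=k-2te$. Then $u\notin K$. Consequently $u$ is a minimal point of the triangle $D=\operatorname{conv}\{0,p,u\}$, and all minimal points lie on the segment joining $0$ and $u$. For $(P_D)$ we obtain
$$p\in S(2te),\qquad \operatorname{dist}(0,\phi(p))\ge\operatorname{dist}(p,\mathbb Rk)-2t\|e\|.$$

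*Example 2* Let $K=\mathbb R^2_+$ and $D=\{y\in K:y_1y_2\ge1\}$. By Theorem 2, $(P_D)$ is B-well-posed. However, (1.1) fails: $x_n=(n,2/n)$ is not in $\operatorname{cl}S$, and $\phi(x_n)$ contains $(n,-3/(2n))$.

Under compactness, less is needed from the cone.

**Proposition 2** *Let (VEP) be convex and precompact. Assume that $K$ is rotund, or that (VEP) is an optimization problem and $K$ has no intermediate point. Then every approximating sequence has a maximizing subsequence.*

*Proof* Choose $\xi\in\Lambda$ positive on $K_0\cap Y_0$, where $Y_0$ is the closed linear span of $f(D\times D)$, a separable space. Let $u_n\in\phi(x_n)$ satisfy $u_n\ge-t_ne$, with $t_n\downarrow0$. Passing to a subsequence, we may assume that $u_n\to u\in K$. If $u=0$, there is nothing to prove.

Otherwise $\xi(u_n)>0$ for large $n$. The compact set $A_n=\operatorname{cl}f(x_n,D)$ lies between $f(x_n,D)$ and $C(x_n)$. Hence $A_n+K$ is convex and $\min_KA_n=\phi(x_n)$. Lemma 1 provides
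$$v_n\in\phi(x_n),\qquad\xi(v_n)=0,\qquad v_n\le u_n+t_ne.$$
We may assume that $v_n\to v$, and it suffices to prove that $v=0$.

Suppose that $v\ne0$, and put $k=u-v/2$. Since $k+v/2=u$ and $k-v/2=u-v$ belong to $K$, we have $k\in K$ and $v\in L(k)$. Since $\xi(k)>0=\xi(v)$, it follows that $\dim L(k)\ge2$. Moreover $v_n/2\in A_n+K$, so $u_n-v_n/2\notin\operatorname{int}K$, and $k$ is a boundary point. This is a contradiction if $K$ is rotund.

Now let $f(x,y)=F(y)-F(x)$ and $A=\operatorname{cl}F(D)$. This set is compact, so we may assume that $F(x_n)\to y$. The points $\bar u_n=u_n+F(x_n)$ are minimal in the convex set $A+K$, and they converge to $\bar u=y+u$. Both $y$ and $y+v$ belong to $A$. Hence
$$z=y+\tfrac12v=\bar u-k\in A+K.$$

As $\bar u$ is a limit of minimal points, $A+K$ does not meet $\bar u-\operatorname{int}K$. By separation there is $\lambda\in\Lambda$ with $\lambda\ge\lambda(\bar u)$ on $A+K$. Evaluating at $z$ gives $\lambda(k)=0$, so $L(k)\subseteq\ker\lambda$. Since $k$ is not intermediate, $L(k)=\ker\lambda$.

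Thus $k$ is an algebraic interior point of the closed convex set $K\cap\ker\lambda$ in the Banach space $\ker\lambda$. By Baire's theorem it is an interior point. Write
$$\bar u_n-\bar u=q_n+s_ne,\qquad s_n=\lambda(\bar u_n-\bar u)\ge0,\qquad q_n\in\ker\lambda.$$
Then $q_n\to0$, and $\bar u_n-z=(k+q_n)+s_ne\in K_0$ for large $n$. This contradicts the minimality of $\bar u_n$. □

## 4 Necessity of the conditions

We construct four counterexamples. The first is an affine vector variational inequality on a box.

**Proposition 3** *If $K$ is not rotund, there is a bi-affine skew-symmetric problem on $D=[0,1]^2\times[-1,1]$ that is M-well-posed but not B-well-posed.*

*Proof* By (2.2), there are a boundary point $k$ and a vector $p\notin\mathbb Rk$ with $0\le p\le k$. Take $\lambda\in\Lambda$ with $\lambda(k)=0$. Then $\lambda(p)=0$, so $p,k,e$ are linearly independent. Take $\xi\in\Lambda$ positive on $K_0\cap\operatorname{span}\{p,k,e\}$, and rescale $p$ and $k$ so that $\xi(k)\ge1$. Define

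$$f(x,y)=(y_1-x_1)\,p+(y_2-x_2)\,k+(x_3y_2-x_2y_3)\,e.$$

If $x_1=x_2=0$, then $\xi(f(x,y))=y_1\xi(p)+y_2(\xi(k)+x_3)\ge0$ for all $y$, so $x\in S$.

Let $x$ be arbitrary, and let $f(x,y)$ be minimal in $f(x,D)$. Then $y_1=0$, since otherwise we could decrease $y_1$. Similarly $x_2y_3=x_2$, since otherwise we could increase $y_3$. If $x_3\ge0$, then also $y_2=0$, because $k+x_3e\in K_0$. So $x_3y_2\le0$ in all cases.

In the basis $p,k,e$, every element of $\phi(x)$ therefore has first coordinate $-x_1$ and third coordinate at most $-x_2$. Hence, for some $\gamma>0$,
$$\operatorname{dist}(0,\phi(x))\ge\gamma(x_1+x_2),\qquad\forall x\in D.$$
It follows that $S=\{x\in D:x_1=x_2=0\}$ and that the problem is M-well-posed.

Finally, let $x=(1,0,-t)$ with $0<t\le1$. Then $f(x,y)=(y_1-1)p+y_2(k-te)$. The value $u=k-p-te$ is minimal: if $f(x,y)\le u$, applying $\lambda$ gives $y_2=1$, and then $y_1=0$. Since $u\ge-te$, we have $x\in S(te)$. But $x$ is at distance $1$ from $S$. □

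The other three examples have the form $(P_D)$ with $\min_KD\ne\emptyset$, so they are M-well-posed. The next one uses a nonclosed set of minimal points, a phenomenon that goes back to Arrow et al. (1953).

**Proposition 4** *If $K$ has an intermediate point, there is a compact convex set $D$ of dimension at most four, with $\min_KD\neq\emptyset$, for which $(P_D)$ is not B-well-posed.*

*Proof* Let $k$ be intermediate, and take $p\notin\mathbb Rk$ with $0\le p\le k$. Since $k$ is a boundary point, $\lambda(k)=0$ for some $\lambda\in\Lambda$, and $L(k)$ is a proper subspace of $\ker\lambda$. Choose $w\in\ker\lambda\setminus L(k)$. Replacing $w$ by $-w$ if necessary, we have $k+tw\notin K$ for every $t>0$.

We construct points $u_j=k+t_jw+s_je$, with $0<t_j,s_j<1/j$, and continuous linear functionals $\mu_j\ge0$ on $K$, such that

$$\mu_j(u_j)<0,\qquad\mu_j(u_j)<\mu_j(u_i)\quad\text{for all }i\ne j.\tag{4.1}$$

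Suppose this has been done for the indices below $j$. For $i<j$ we have $\mu_i(k)\ge0>\mu_i(u_i)$, so $\mu_i(u_j)>\mu_i(u_i)$ as soon as $t_j$ and $s_j$ are small. Fix such a $t_j$. The set
$$C_j=\operatorname{conv}\{0,u_1,\dots,u_{j-1}\}+K$$
is closed and convex. Its intersection with $\ker\lambda$ is contained in $K$, because $\lambda(u_i)=s_i>0$. Hence $k+t_jw\notin C_j$, and $u_j\notin C_j$ for small $s_j$. Strict separation of $u_j$ from $C_j$ gives $\mu_j$.

Let $D$ be the convex hull of the compact set $\{0,p,k,u_1,u_2,\dots\}$. By (4.1), $u_j$ is the only minimizer of $\mu_j$ on $D$, so $u_j\in S$. Since $p\le k$ and $u_j\to k$, we get $p\in S(te)$ for every $t>0$.

A convex combination that gives positive weight to $p$ is not minimal, because $p$ can be replaced by $0$. Hence $S\subseteq\operatorname{span}\{k,w,e\}$. This subspace does not contain $p$. Indeed, if $p=\alpha k+\beta w+\gamma e$, then applying $\lambda$ gives $\gamma=0$, and $p\in L(k)$ gives $\beta=0$. Thus $p\notin\operatorname{cl}S$. □

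*Example 3* For $K=\mathbb R^4_+$ and $e=(1,1,1,1)$ there is an explicit version. Let $D$ be the convex hull of $0$, $p=(1,0,0,0)$ and the arc $u_s=(1,1,-s,s^2)$, $0\le s\le1$. For $s>0$, the point $u_s$ is the only minimizer of $2sy_3+y_4$ on $D$, and $p\le u_s+se$. Yet all minimal points satisfy $y_1=y_2$.

**Proposition 5** *If $\dim Y\ge3$, there is a three-dimensional closed convex set $D$, with $\min_KD\neq\emptyset$, for which $(P_D)$ is not B-well-posed.*

*Proof* Intersecting $K$ with a three-dimensional subspace containing $e$, we may assume that $\dim Y=3$. Take $\xi\in\Lambda$ positive on $K_0$. The base $K\cap\{\xi=1\}$ is a planar convex body, so it has a boundary point $k$ with a unique supporting line. Let $\lambda$ be the unique element of $\Lambda$ vanishing at $k$, and choose $w\in\ker\lambda\setminus\mathbb Rk$.

The tangent cone to $K$ at $k$ is $\{\lambda\ge0\}$. Hence for each $t>0$ there is $R\ge\max\{1,1/t\}$ such that

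$$Rk\pm w+te\in K.\tag{4.2}$$

Put $\gamma(r)=rk+e/r$ and $D=\gamma([1,\infty))+K$. This set is convex because $1/r$ is convex. It is closed because both summands are closed subsets of the pointed cone $K$.

If $\gamma(r')\le\gamma(r)$, then applying $\lambda$ gives $r'\ge r$, and applying $\xi$ gives $r'\le r$. Therefore $S=\gamma([1,\infty))$. By (4.2), the point
$$x=\gamma(R)+Rk+w+te$$
belongs to $D$ and satisfies $x\le\gamma(3R)+3te$. So $x\in S(3te)$, while
$$\operatorname{dist}(x,S)\ge\operatorname{dist}(w,\operatorname{span}\{k,e\})>0.$$
This lower bound does not depend on $t$. □

In infinite dimension there is room to place a whole sequence of the triangles of Remark 1 on the boundary of a single bounded convex set.

**Proposition 6** *If $\dim Y=\infty$ and $K$ is not uniformly rotund, there is a closed bounded convex set $D$, with $\min_KD\neq\emptyset$, for which $(P_D)$ is not B-well-posed.*

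*Proof* Consider the continuous norm $\|y\|_e=\max_{\lambda\in\Lambda}|\lambda(y)|$. Suppose first that it is not equivalent to the given norm. Take $y_n$ with $\|y_n\|=1$ and $t_n=\|y_n\|_e\to0$. The vectors $p_n=y_n+t_ne$ satisfy $0\le p_n\le2t_ne$ and $\|p_n\|\to1$. For $D=\operatorname{cl}\operatorname{conv}\{0,p_1,p_2,\dots\}$ we have $S=\{0\}$ and $p_n\in S(2t_ne)$, as required.

We may therefore assume that $\|\cdot\|=\|\cdot\|_e$. Since $K$ is not uniformly rotund, there are $\delta>0$ and a sequence of triples $(p_i,k_i,\lambda_i)$ such that
$$0\le p_i\le k_i,\quad\|k_i\|\le1,\quad\operatorname{dist}(p_i,\mathbb Rk_i)\ge\delta,\quad\lambda_i\in\Lambda,\quad\lambda_i(k_i)\to0.$$
Let $\lambda$ be a weak* cluster point of $\{\lambda_i\}$, and put $h_n=9^{-n}$.

*Construction.* We select inductively a subsequence of the triples, relabelled by $n$, together with vectors $w_n$ and functionals $\nu_n\in\Lambda$, $w_n^*\in Y^*$, so that:

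(a) $\lambda_n(k_n)\le h_n$, and $|\lambda_n(w_j)|\le h_j$ for $j<n$;

(b) $\|w_n\|=9$, and $w_n$ is annihilated by $\lambda$, by $\lambda_j$ for $j\le n$, and by $\nu_j$ and $w_j^*$ for $j<n$;

(c) $\nu_n(w_n)=-9$;

(d) $\|w_n^*\|=1$, $w_n^*(w_n)\ge3$, and $w_n^*$ vanishes on $E_n=\operatorname{span}\{e,p_n,k_n,w_1,\dots,w_{n-1}\}$.

Condition (a) can be met because $\lambda(w_j)=0$ for $j<n$. The common kernel in (b) is infinite-dimensional, so by Riesz's lemma it contains a sequence of unit vectors with mutual distances greater than $3/4$. They cannot all lie within $1/3$ of the finite-dimensional space $E_n$. This gives $w_n$ as in (b) with $\operatorname{dist}(w_n,E_n)\ge3$. After a possible change of sign, the definition of $\|\cdot\|_e$ gives (c). The Hahn–Banach theorem gives (d).

Let $T_n$ be the triangle with vertices
$$o_n=w_n+5h_ne,\qquad a_n=o_n+p_n,\qquad u_n=w_n+k_n+2h_ne.$$
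Let $D$ be the closed convex hull of all the $T_n$, and let $D_n$ be that of the $T_j$ with $j\ne n$. Since $T_n$ is compact and $D_n$ is closed and bounded,

$$D=\operatorname{conv}(T_n\cup D_n).\tag{4.3}$$

*The point $u_n$ is minimal.* The functional $\mu_n=\lambda_n+h_n\nu_n$ is nonnegative on $K$, and
$$\mu_n(e)=1+h_n,\qquad\mu_n(w_n)=-9h_n,\qquad\mu_n(k_n)\le2h_n.$$
Therefore $\mu_n(u_n)<\mu_n(o_n)\le\mu_n(a_n)$ and $\mu_n(u_n)<0$.

For $j>n$ we have $\mu_n(w_j)=0$. For $j<n$ we have $\mu_n(w_j)\ge-h_j-9h_n\ge-2h_j$. As $T_j\subseteq w_j+2h_je+K$, it follows that $\mu_n\ge0$ on $D_n$. By (4.3), $u_n$ is the only minimizer of $\mu_n$ on $D$, so $u_n\in S$. Since $a_n\le u_n+3h_ne$, we obtain $a_n\in S(3h_ne)$.

*The point $a_n$ is far from $S$.* By (4.3) and $a_n-o_n\in K_0$,
$$S\subseteq\operatorname{conv}(\{o_n,u_n\}\cup D_n).$$
Choose $g_n\in Y^*$ with $\|g_n\|=1$, $g_n(k_n)=0$ and $g_n(p_n)\ge\delta$. Put $\psi_n=g_n+21w_n^*$. Then
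$$\psi_n(a_n)\ge\psi_n(o_n)+\delta,\qquad\psi_n(u_n)\le\psi_n(o_n)+3h_n,\qquad\psi_n(o_n)\ge63-10=53.$$
For $j\ne n$, each vertex of $T_j$ has the form $w_j+z$ with $\|z\|\le2$, and $w_n^*(w_j)=0$. Hence $\psi_n\le11+42=53$ on $D_n$. Thus $\psi_n\le\psi_n(o_n)+3h_n$ on $S$, and
$$\operatorname{dist}(a_n,S)\ge(\delta-3h_n)/22.$$
So $(P_D)$ is not B-well-posed. □

*Proof of Theorem 1* By (2.1), sufficiency follows from Theorem 2 and Proposition 2. For the second alternative in the middle row, note that bounded problems are precompact when $\dim Y<\infty$.

Necessity in the first row is Proposition 5, and in the third row it is given by Propositions 3 and 4. In the second row it follows from Proposition 6 if $\dim Y=\infty$. If $\dim Y<\infty$, rotundity and uniform rotundity agree, and Propositions 3 and 4 apply again. All the examples have the stated additional properties. □

## 5 Convexity, quasiconvexity and well-posedness

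Since $(P_D)$ is automatically M-well-posed once it has a solution, the classification also yields well-posedness results.

**Corollary 1** *Let $\dim Y=\infty$. Then $(P_D)$ is B-well-posed for every nonempty closed bounded convex set $D$ if and only if $K$ is uniformly rotund. The space $Y$ admits such an ordering cone if and only if it has an equivalent uniformly convex norm.*

*Proof* If $K$ is uniformly rotund, the functional $\xi$ of Proposition 1 attains its minimum on $D$, so $S\ne\emptyset$ and Theorem 1 applies. The converse is Proposition 6. The last assertion follows from Proposition 1(iii), and from Example 1(c) with $E$ a closed hyperplane of $Y$. □

For a second-order cone, Theorem 2 gives a rate. If $D$ is closed and convex and $0<t\le R=\operatorname{diam}D<\infty$, every point of $S(te)$ is within $c\sqrt{Rt}$ of $\min_KD$.

The next result concerns the convex setting of Theorem 5.1 in Miglierina and Molho (2003), but the efficient set is not required to be closed. It applies to the Pareto order with at most three criteria, and by Example 3 it fails with four.

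**Corollary 2** *Suppose that $K$ has no intermediate point. Let $D\subseteq\mathbb R^n$ be closed and convex, and let $F:D\to Y$ be continuous and $K$-convex, with a nonempty bounded efficient set $S$. Then M- and B-well-posedness are equivalent for this problem. If $F$ is injective, both hold.*

*Proof* Since $F(\operatorname{cl}S)$ is compact, there is $R$ such that $F(x)+e\le Re$ on $S$. The closed convex set $D'=\{x\in D:F(x)\le Re\}$ is bounded. Otherwise it would contain a ray $\bar x+\mathbb R_+d$ with $\bar x\in S$. Convexity would then give
$$F(\bar x+sd)\le(1-s/r)F(\bar x)+(s/r)Re,\qquad r>s>0.$$
Letting $r\to\infty$, we would get $F(\bar x+sd)\le F(\bar x)$, so the whole ray would be efficient.

The problems on $D$ and on $D'$ have the same minimal values and the same sets $S(te)$ for $t\le1$. Every maximizing sequence is eventually in $D'$. So it suffices to apply Theorem 1 on the compact set $D'$. If $F$ is injective, its inverse is uniformly continuous on $F(D')$, which gives M-well-posedness. □

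Bianchi et al. (2009) close by pointing to quasiconvex equilibrium problems. For the Pareto order, the comparison extends to the semistrict case. A real function $g$ on a convex set is *semistrictly quasiconvex* if $g(y)<g(z)$ implies $g<g(z)$ on the open segment between $y$ and $z$. A continuous function with this property is quasiconvex.

Lemma 1 is replaced by the following theorem of Benoist (1998), stated there for maximization. If finitely many continuous semistrictly quasiconvex functions are minimized over a nonempty compact convex subset of $\mathbb R^n$, then the set of Pareto minimal values is connected.

**Theorem 3** *Let $K=\mathbb R^m_+$, let $D\subseteq\mathbb R^n$ be compact and convex, and let $f$ be continuous, with every $f_i(x,\cdot)$ semistrictly quasiconvex. Then M- and B-well-posedness are equivalent if $m\le2$, and also if $m=3$ and (VEP) is an optimization problem. Neither bound on $m$ can be raised.*

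*Proof* The last assertion follows from Propositions 3 and 4. For the first, we verify the hypothesis of (2.1). Let $\xi(y)=\sum_iy_i$, and let $u_j\in\phi(x_j)$ satisfy $u_j\ge-t_je$ with $t_j\downarrow0$. We may assume that $x_j\to x$ and $u_j\to u\in K_0$, since the case $u_j\to0$ is trivial.

Apply Benoist's theorem to $f(x_j,\cdot)$ on the compact convex set $\{y\in D:f(x_j,y)\le u_j+t_je\}$, which contains $x_j$. The minimal values form a connected subset of $\phi(x_j)$. This subset contains $u_j$ and, by compactness, a point below $0$. For large $j$ it therefore contains a point $v_j=f(x_j,y_j)$ with $\xi(v_j)=0$. We may assume that $y_j\to y$. Then $v_j\to v=f(x,y)\le u$, and we must show that $v=0$.

Suppose not. The vectors $u$ and $u-v$ are distinct, nonnegative, and have the same positive sum. So the union $I$ of their supports has at least two elements. At $z=(x+y)/2$, quasiconvexity and semistrict quasiconvexity give
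$$f(x,z)\le u,\qquad f_i(x,z)<u_i\quad\text{for }i\in I.$$
On the other hand, no value $f(x,z')$ is smaller than $u$ in every coordinate, since $f(x_j,z')$ would then dominate $u_j$ for large $j$. This is a contradiction if $m\le2$.

If $m=3$, we may therefore suppose that $I=\{1,2\}$ and $f_3(x,z)=u_3$. Then $z$ minimizes $f_3(x,\cdot)$. Otherwise, moving slightly from $z$ towards a point with a smaller third component would make all three inequalities strict.

For $f(x,y)=F(y)-F(x)$, the minimal values $\bar u_j=u_j+F(x_j)$ converge to $u+F(x)$. For large $j$, their first two coordinates exceed those of $F(z)$. Their third coordinate is at least $F_3(z)=\min F_3$. So $F(z)$ dominates $\bar u_j$, a contradiction. □

Semistrictness cannot be omitted, even for optimization with two criteria. The map $F(x)=(x,\min\{1,2-x\})$ on $[0,2]$ is injective and has quasiconvex components, and the problem is M-well-posed with $S=\{0\}\cup(1,2]$. Yet $1/2\in S(te)$ for every $t>0$.

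We have not treated quasiconvex problems for general ordering cones, and we do not know whether the classification of Theorem 1 extends to them.
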